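# Blow-up Sets of Social Value Orientation Equilibria in Strictly Convex Two Player Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under social value orientation, each of two players minimizes a mixture of both players' costs, with the mixture set by an angle. Calderone and Oishi showed that the Nash equilibrium of a quadratic game can blow up at certain cooperative pairs of angles. We ask which sets of angles can occur in this way, and answer the question for games whose two cost Hessians are positive definite. The blow-up sets are exactly those cut out by algebraic curves satisfying two explicit conditions along one line. With action dimensions $d_1,d_2$, a blow-up set has at most $d_1d_2$ components. At most $(d_1-1)(d_2-1)$ of them avoid the boundary of the square of cooperative angles, and the square is cut into at most $d_1d_2+1$ regions. All three bounds are attained together in every dimension. If the dimension may grow, every smooth curve that is transverse to the boundary and avoids the line $\theta_1+\theta_2=\pi/2$ occurs, up to an arbitrarily small deformation. For angles bounded away from pure altruism, such curves already occur in open-loop linear quadratic games with two states, scalar controls, positive definite weights and a sufficiently long horizon. With one state and such weights, there is no blow-up at these angles.

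## 1 Introduction

An autonomous agent that works with a person must decide how much weight to give that person's objective. It also has to allow for uncertainty about the weight it receives in return. A designer therefore needs to know which pairs of weights lead to sensible behavior. It is tempting to test a few extreme personas and trust the values between them.

Social value orientation (SVO) describes each weight by an angle (Liebrand and McClintock, 1988). Schwarting et al. (2019) used it to model interacting drivers. Calderone and Oishi (2024) analyzed its effect on two player quadratic games. They cover the cooperation square by curves and find the blow-up points on each curve from an eigenvalue problem. For positive definite Hessians, their Proposition 6 excludes blow-ups on one of these curves, and their Remark 4 notes the difficulty of describing the spectra on the others. They also observe empirically that the blow-up points split the square into regions.

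We study the inverse question: *which subsets of the cooperation square are blow-up sets, and into how many regions can they cut it?*

The closest algebraic work concerns determinantal representations. Following Kummert (1989), Grinshpan et al. (2016) write every bivariate polynomial with constant term one as $\det(I-KZ)$. Here $Z$ is diagonal in the two variables and has minimal size. Baran et al. (2026, Theorem A.7) give a real version. Positive definite costs require, in addition, a diagonalizable representing matrix with real spectrum. When the eigenvalues are distinct, our realization result can also be deduced from the real version. To handle repeated eigenvalues we adapt the line bundle method of Dixon (1902) and Vinnikov (1989), which Kerner and Vinnikov (2012) developed for singular hypersurfaces.

Other work counts regions of parameter space. In control theory this is done for the $D$-decomposition of characteristic polynomials (Gryazina, 2004). Harnack (1876) bounded the number of components of a real algebraic curve and constructed extremal curves by perturbing the union of a curve and a line. We use both of his ideas. The new difficulty is to count and place components inside a square while all intersections with the diagonal stay real and outside it.

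Our contributions are 1) an exact characterization of blow-up sets for positive definite Hessians, 2) sharp bounds on their components and complementary regions, and 3) approximate realization of prescribed smooth curves, including by trajectory games with two states when the angles stay away from pure altruism.

Section 2 gives the model and Section 3 the characterization. Section 4 treats the geometry of blow-up sets, first in fixed and then in unrestricted dimension. Section 5 treats open-loop linear quadratic (LQ) games, and Section 6 concludes. The longer proofs are in Section 7.

## 2 Social Value Orientation in Quadratic Games

Player $i\in\{1,2\}$ chooses $u_i\in\mathbb R^{d_i}$, where $d_i\ge1$. With $u=(u_1,u_2)$, the costs are
$$J_i(u)=\tfrac12u^\top M_iu+c_i^\top u .$$
Through Section 4, all games satisfy the strongest of the assumptions considered by Calderone and Oishi.

**Assumption 1.** $M_1,M_2\succ0$.

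Given $\theta$ in the *cooperation square* $\mathcal S=[0,\pi/2]^2$, player $i$ minimizes $\cos\theta_i\,J_i+\sin\theta_i\,J_{-i}$. Let $E_i$ be the projection onto player $i$'s coordinates. The SVO-Nash equilibria are the solutions of $\mathbf K(\theta)u+\mathbf c(\theta)=0$, where
$$\mathbf K(\theta)=\sum_iE_i(\cos\theta_iM_i+\sin\theta_iM_{-i}),\qquad \mathbf c(\theta)=\sum_iE_i(\cos\theta_ic_i+\sin\theta_ic_{-i}).$$

**Definition 1.** The *blow-up set* is $\mathcal B=\{\theta\in\mathcal S:\det\mathbf K(\theta)=0\}$.

Outside $\mathcal B$ there is a unique equilibrium $\mathbf u_\theta$. On the *Pareto line* $\theta_1+\theta_2=\pi/2$ the players minimize the same function, and $\mathbf K(\theta)\succ0$. So $\mathcal B$ misses this line. Since $\det\mathbf K$ is analytic, $\mathcal B$ is nowhere dense.

**Proposition 1.** Fix $M_1,M_2$. For almost every $(c_1,c_2)$, the set $\mathcal B$ consists exactly of the points near which $\mathbf u_\theta$ is unbounded.

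*Proof.* The equilibrium is continuous outside $\mathcal B$. If it is bounded near $\theta^0\in\mathcal B$, a subsequential limit shows that $\mathbf c(\theta^0)$ lies in the range of $\mathbf K(\theta^0)$. This confines $(c_1,c_2)$ to a proper subspace. Exclude these subspaces for $\theta^0$ in a countable dense subset of $\mathcal B$. The claim follows because the points near which $\mathbf u_\theta$ is unbounded form a closed set. ∎

## 3 Blow-up Polynomials

### 3.1 Coordinate Transformations

Put $x=\tan\theta_1$ and $y=\cot\theta_2$. This identifies $\mathcal S$ with $[0,\infty]^2$, and the Pareto line with the diagonal $x=y$. We also use
$$s=\frac{x}{1+x},\qquad r=\frac{y}{1+y},$$
which are the normalized weights that the two players put on $J_2$. They are smooth coordinates on the closed square.

Let $Z=\operatorname{blkdg}(xI_{d_1},yI_{d_2})$. The *blow-up polynomial* of the game is
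$$p(x,y)=\det\big(Z+M_1M_2^{-1}\big).$$
Factoring scalars out of the block rows of $\mathbf K$ gives
$$\det\mathbf K(\theta)=\det M_2\,\cos^{d_1}\!\theta_1\,\sin^{d_2}\!\theta_2\;p(x,y).$$
The *bidegree* of a polynomial $q$ is $(\deg_xq,\deg_yq)$. Its homogenization in each variable defines a curve $C_q\subset\mathbb{CP}^1\times\mathbb{CP}^1$. Thus $\mathcal B=C_p\cap\mathcal S$.

### 3.2 Characterization

**Definition 2.** A polynomial $q\in\mathbb C[x,y]$ of bidegree $(e_1,e_2)$ is *admissible* if its coefficient of $x^{e_1}y^{e_2}$ is $1$ and the following hold.

- **A1:** Every root of $q(t,t)$ is real and negative.
- **A2:** If $a$ is a root of $q(t,t)$ of multiplicity $m$, then $q$ vanishes to order $m$ at $(a,a)$.

Condition A2 says that the diagonal is not tangent to any branch of the curve. It is automatic at simple roots.

**Proposition 2 (Realization).**

(a) The blow-up polynomial of a game satisfying Assumption 1 is admissible, of bidegree $(d_1,d_2)$.

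(b) Let $p$ be real and admissible, of bidegree $(d_1,d_2)$ with $d_1,d_2\ge1$. Then $p^2$ is the blow-up polynomial of a game satisfying Assumption 1, with dimensions $(2d_1,2d_2)$.

(c) Suppose also that each real irreducible factor of $p$ has infinitely many real zeros, as happens when $p(t,t)$ has simple roots. Then $p$ itself is the blow-up polynomial of such a game, with dimensions $(d_1,d_2)$.

*Proof.* See Appendix 7.2. ∎

**Corollary 1.** The blow-up sets of games satisfying Assumption 1 are exactly the sets $C_p\cap\mathcal S$ with $p$ real and admissible.

*Proof.* Apply (a) and (b). An admissible polynomial that omits a variable gives the empty set, which occurs for $M_1=M_2$. ∎

**Remark 1.** Avoiding the Pareto line is not enough. No ellipse lying in the $(s,r)$ square is contained in a blow-up set, in any dimension. Such an ellipse meets the line $s=r$ either inside the square or at non-real points, and A1 forbids both for a component of $C_p$.

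**Remark 2.** The Player-opt expansion of Calderone and Oishi uses the matrices $M_1H_\psi^{-1}M_2^{-1}$, where $H_\psi=\operatorname{blkdg}(\cos\psi\,I,\sin\psi\,I)$. Their characteristic polynomials satisfy
$$\det\big(tI+M_1H_\psi^{-1}M_2^{-1}\big)=p(t\cos\psi,t\sin\psi)/\det H_\psi .$$
So, when the spectrum at $\psi=\pi/4$ is simple, its positivity is the only restriction that Assumption 1 places on this whole family of spectra.

## 4 Set of Blow-up Points

### 4.1 Case 1: Fixed Dimensions

An *island* is a connected component of $\mathcal B$ that misses the boundary of $\mathcal S$. A *region* is a connected component of $\mathcal S\setminus\mathcal B$.

**Proposition 3 (Sharp counts).** Under Assumption 1, the blow-up set has at most $d_1d_2$ components and at most $(d_1-1)(d_2-1)$ islands, and there are at most $d_1d_2+1$ regions. For all $d_1,d_2\ge1$, equality holds in all three bounds on a nonempty open set of pairs $M_1,M_2\succ0$.

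*Proof.* See Appendices 7.3 and 7.4. ∎

The upper bounds need no smoothness or genericity assumption.

**Remark 3.** If one player has a scalar action, there are no islands, so blow-ups can be excluded by checking the four edges of the square. This test fails as soon as both actions have dimension at least two. For example,
$$p=(x+1)(x+2)(y+3)(y+4)-300\,y(x-y)$$
is realized with $d_1=d_2=2$, by Proposition 2(c). Its curve misses all four edges, but $p(0,0)=24$ and $p(2,1)=-60$. Adding decoupled actions gives the same blow-up set in higher dimensions.

### 4.2 Case 2: Unrestricted Dimensions

**Definition 3.** Let $\mathcal W=[0,\bar\theta]^2$, where $0<\bar\theta\le\pi/2$. A *test curve* $\mathcal C\subset\mathcal W$ is a finite disjoint union of smoothly embedded circles and closed arcs that avoids the Pareto line. It must meet $\partial\mathcal W$ exactly at the endpoints of its arcs, transversally and away from the corners.

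A set is an *$\varepsilon$-copy* of $\mathcal C$ if it is the image of $\mathcal C$ under a diffeomorphism of $\mathcal W$ that moves each point by less than $\varepsilon$.

**Lemma 1.** Given a test curve $\mathcal C$ and $\varepsilon>0$, there is a smooth $f:\mathcal W\to\mathbb R$, equal to $1$ near the Pareto line, such that every smooth function sufficiently $C^1$-close to $f$ has an $\varepsilon$-copy of $\mathcal C$ as its zero set.

*Proof.* Each component of $\mathcal C$ separates $\mathcal W$. The components of $\mathcal W\setminus\mathcal C$ can therefore be given signs that alternate across $\mathcal C$, with $+$ on the Pareto line. Let $f$ equal these signs outside a thin tubular neighborhood of $\mathcal C$. Inside it, interpolate so that $f^{-1}(0)=\mathcal C$ and $df\neq0$ on $\mathcal C$.

By transversality, there is a vector field $v$ near $\mathcal C$ that is tangent to the edges and has $df(v)=1$. Let $\chi$ be a cutoff supported in its domain and equal to $1$ near $\mathcal C$. For $\tilde f$ close to $f$, put $f_\sigma=f+\sigma(\tilde f-f)$, $0\le\sigma\le1$. The zeros of $f_\sigma$ lie in the interior of $\{\chi=1\}$, and $df_\sigma(v)>1/2$ on the support of $\chi$. The flow of the small time-dependent field
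$$-\chi\,(\tilde f-f)\,v\big/df_\sigma(v)$$
carries $f^{-1}(0)$ onto $\tilde f^{-1}(0)$. ∎

**Proposition 4 (Prescribed curves).** For every test curve $\mathcal C\subset\mathcal S$ and every $\varepsilon\in(0,1)$, some game satisfying Assumption 1 has an $\varepsilon$-copy of $\mathcal C$ as its blow-up set. It can be chosen with $(1-\varepsilon)M_2\preceq M_1\preceq(1+\varepsilon)M_2$.

*Proof.* Take $f$ from Lemma 1. The function $(f-1)/(s-r)$ is smooth. Approximate it in $C^1$ by a polynomial $q(s,r)$ of degree less than $N$ in each variable. For small $\eta>0$,
$$\tilde f=\prod_{j=1}^N(1+j\eta s)(1-j\eta r)+(s-r)q(s,r)$$
is $C^1$-close to $f$. The polynomial $p=(1+x)^N(1+y)^N\tilde f(s,r)/\tilde f(1,1)$ has bidegree $(N,N)$, with coefficient $1$ at $x^Ny^N$. The roots of $p(t,t)$ are the $2N$ distinct numbers $-1/(1\pm j\eta)$, so Proposition 2(c) applies. The eigenvalues $1/(1\pm j\eta)$ of $M_1M_2^{-1}$ lie within $\varepsilon$ of $1$ for small $\eta$. ∎

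## 5 Applications: Open-loop LQ Games

Trajectory games have much more structure than the games of Proposition 4. Consider a state $z_k\in\mathbb R^n$, with $z_0$ given and
$$z_{k+1}=F_kz_k+G_{1k}u_{1k}+G_{2k}u_{2k},\qquad k=0,\dots,N.$$
The costs are
$$J_i=\tfrac12\sum_{k=1}^{N+1}(z_k-\bar z^i_k)^\top Q_{ik}(z_k-\bar z_k^i)+\tfrac12\sum_{k=0}^Nu_{ik}^\top R_{ik}u_{ik},$$
with $Q_{ik}\succeq0$ and $R_{ik}\succ0$. For $\theta_i<\pi/2$, put $t_i=\tan\theta_i$. Player $i$ minimizes $J_i+t_iJ_{-i}$, which is strictly convex in $u_i$. We define $\mathcal B$ as before. The Pareto line is $t_1t_2=1$.

### 5.1 One State

The following is a consequence of the classical open-loop Riccati recursion (Başar and Olsder, 1998). We include it for contrast.

**Proposition 5.** If $n=1$, there are no blow-ups in $[0,\pi/2)^2$.

*Proof.* Put $\hat Q_{ik}=Q_{ik}+t_iQ_{-i,k}\ge0$. The homogeneous first order conditions are the dynamics with $z_0=0$, together with
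$$R_{ik}u_{ik}=-G_{ik}^\top\lambda^i_{k+1},\qquad \lambda_k^i=\hat Q_{ik}z_k+F_k\lambda^i_{k+1},\qquad\lambda^i_{N+1}=\hat Q_{i,N+1}z_{N+1}.$$
Suppose $\lambda^i_{k+1}=P^i_{k+1}z_{k+1}$ with $P^i_{k+1}\ge0$. Then $z_{k+1}=F_kz_k/\gamma_k$, where
$$\gamma_k=1+\sum_iG_{ik}R_{ik}^{-1}G_{ik}^\top P^i_{k+1}\ge1 .$$
Hence $\lambda_k^i=P_k^iz_k$ with $P^i_k=\hat Q_{ik}+F_k^2P^i_{k+1}/\gamma_k\ge0$. By backward induction this holds at every step. Since $z_0=0$, all states and controls vanish. ∎

### 5.2 Two States

**Proposition 6 (Prescribed curves in trajectory games).** Let $\bar\theta<\pi/2$, let $\mathcal C$ be a test curve in $\mathcal W=[0,\bar\theta]^2$, and let $\varepsilon>0$. For some horizon there is an LQ game with $n=2$, scalar controls, and all $Q_{ik}$, $R_{ik}$, $M_i$ positive definite, such that $\mathcal B\cap\mathcal W$ is an $\varepsilon$-copy of $\mathcal C$. No equilibrium exists on this copy, and $\|\mathbf u_\theta\|\to\infty$ as $\theta$ approaches it.

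*Proof.* See Appendix 7.5. ∎

In the construction, player 1 sets one state at the first step, and that state is then held fixed. At each later step both players steer the second state, toward slightly different multiples of the first. Each disagreement adds one term to the effective stiffness of the first state, and these terms are rich enough to approximate the function in Lemma 1.

## 6 Discussion & Conclusion

Positive definite costs constrain a blow-up curve only through its intersections with the extended Pareto line. This rules out particular curves, such as ellipses inside the square, and it leads to the sharp bound of $d_1d_2+1$ regions. It does not restrict the approximate shape of the curve away from that line. In particular, convexity and successful tests at extreme personas do not justify trusting intermediate angles.

The constructions give no control of condition numbers, and the horizon in Proposition 6 depends on the curve and the tolerance. It would be useful to know how many regions are possible when the conditioning, or both the state dimension and the horizon, are limited. We also leave open whether Proposition 6 extends to the closed square, and what happens for feedback equilibria.

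## 7 Appendix

### 7.1 Facts about Curves

We use the Riemann–Roch theorem and the following classical facts about curves in $\mathbb{CP}^1\times\mathbb{CP}^1$.

- **F1 (Bézout).** Curves of bidegrees $(a,b)$ and $(a',b')$ with no common component meet in at most $ab'+a'b$ points. Hence, if $q$ has bidegree $(e_1,e_2)$ and is irreducible over $\mathbb R$ but not over $\mathbb C$, then $C_q$ has at most $e_1e_2/2$ real points. Indeed, it is the union of two conjugate curves, and its real points lie on both.
- **F2 (Genus formula).** Let a reduced curve of bidegree $(e_1,e_2)$ have $c$ irreducible components, whose normalizations have genera $g_i$. Then
$$\sum_i g_i+\sum_P\delta_P=(e_1-1)(e_2-1)+c-1.$$
The invariant $\delta_P$ is a nonnegative integer, positive exactly at singular points. It is at least the number of branches at $P$ minus one. It is also at least the sum of the corresponding invariants of the components.
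- **F3 (Harnack, 1876).** The real points of a smooth irreducible real projective curve of genus $g$ form at most $g+1$ circles.
- **F4 (Milnor, 1968, §3).** An even number of half-branches leave each point of a real algebraic curve.

### 7.2 Proof of Proposition 2

A real matrix $T$ has the form $M_1M_2^{-1}$ with $M_1,M_2\succ0$ if and only if it is diagonalizable with positive eigenvalues. Indeed, $M_1M_2^{-1}$ is similar to $M_2^{-1/2}M_1M_2^{-1/2}$. Conversely, if $T=W\Lambda W^{-1}$ with $W$ real and $\Lambda$ positive diagonal, take
$$M_1=W\Lambda W^\top,\qquad M_2=WW^\top. \tag{1}$$

**Lemma 2.** Every factor of an admissible polynomial is admissible after scaling.

*Proof.* Under multiplication, bidegrees add and the coefficients of the top monomials multiply. So each factor $q$ can be normalized, and it inherits A1. The order of $q$ at $(a,a)$ is at most the order of $q(t,t)$ at $a$. Both orders add under multiplication, so equality for the product forces equality for each factor. ∎

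**Lemma 3.** Let $\Bbbk$ be $\mathbb R$ or $\mathbb C$. Let $q\in\Bbbk[x,y]$ be admissible of bidegree $(e_1,e_2)$, irreducible over $\mathbb C$, and with infinitely many zeros in $\Bbbk^2$. Then $q=\det(Z+T)$ for a diagonalizable matrix $T$ over $\Bbbk$, where $Z=\operatorname{blkdg}(xI_{e_1},yI_{e_2})$.

*Proof.* If $e_1e_2=0$, then $q$ is $x+b$ or $y+b$, and the claim is immediate. Otherwise put $e=e_1+e_2$, and let $\Sigma$ be the normalization of $C_q$, of genus $g$. For a divisor $D$, write $\mathcal L(D)$ for the space of meromorphic functions $f$ with $\operatorname{div}f\ge-D$.

The pole divisors $D_x,D_y$ of $x,y$ on $\Sigma$ have degrees $e_2,e_1$. They are disjoint, because $q/(x^{e_1}y^{e_2})$ would take the value $1$ at a common pole.

*Step 1: a divisor without sections.* If $\Bbbk=\mathbb R$, choose all points in this step among the infinitely many real points of $\Sigma$. Pick $P_1,\dots,P_g$ successively, each imposing a new vanishing condition on holomorphic differentials. By Riemann–Roch, $\mathcal L(P_1+\dots+P_g)$ consists of the constants. Pick a further point $P_0$ and set $D=P_1+\dots+P_g-P_0$. Then $\deg D=g-1$ and $\mathcal L(D)=0$, so $D$ is nonspecial. Consequently
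$$\dim\mathcal L(D+E)=\deg E \tag{2}$$
whenever $E$ is linearly equivalent to an effective divisor.

*Step 2: the matrix.* Put
$$V_1=\mathcal L(D+D_y),\qquad V_2=\mathcal L(D+D_x),\qquad V=\mathcal L(D+D_x+D_y).$$
By (2), their dimensions are $e_1,e_2,e$. Since $V_1\cap V_2=\mathcal L(D)=0$, we have $V=V_1\oplus V_2$.

Let $\mathbf f$ be a column listing a basis of $V_1$ and then a basis of $V_2$. If $\Bbbk=\mathbb R$, both spaces are invariant under conjugation, and we take bases of real functions. Since $xV_1\subset V$ and $yV_2\subset V$, there is a unique constant matrix $T$ over $\Bbbk$ with
$$(Z+T)\mathbf f=0. \tag{3}$$
Hence $q$ divides $\det(Z+T)$. The two polynomials have the same bidegree and the same top coefficient, so they are equal.

*Step 3: diagonalizability.* The function $x-y$ has pole divisor $D_x+D_y$, so its zero divisor has degree $e$. At each of its zeros, $x$ and $y$ are finite and equal to a root $a$ of $q(t,t)$. Write the zero divisor accordingly as $\sum_aO_a$.

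Fix a root $a$ of multiplicity $m$ and a point $P$ of $O_a$. By A2,
$$q=\sum_{i+j\ge m}c_{ij}(x-y)^i(y-a)^j,\qquad c_{0m}\ne0.$$
If $\operatorname{ord}_P(x-y)>\operatorname{ord}_P(y-a)$, the term $c_{0m}(y-a)^m$ has strictly smaller order than every other term. This is impossible, since $q=0$ on $\Sigma$. So $y-a$, and therefore also $x-a$, vanishes at $P$ at least to the order of $x-y$.

By (3), $(T+aI)\mathbf f=-(Z-aI)\mathbf f$. All entries of this column therefore lie in $\mathcal L(D+D_x+D_y-O_a)$. The divisor $D_x+D_y-O_a$ is equivalent to $\sum_{b\ne a}O_b$, so by (2) this space has dimension $e-\deg O_a$. The entries of $\mathbf f$ are linearly independent, and hence
$$\dim\ker(T+aI)\ge\deg O_a .$$
The right sides sum to $e$. Thus $T$ is diagonalizable. ∎

*Proof of Proposition 2.* (a) Put $T=M_1M_2^{-1}$. The bidegree and top coefficient are clear, and $p(t,t)=\det(tI+T)$ gives A1. If $a$ is a root of multiplicity $m$, then $T+aI$ has corank $m$. The Taylor coefficients of $p$ of order $j$ at $(a,a)$ are sums of minors of $T+aI$ of size $d_1+d_2-j$. They vanish for $j<m$, which gives A2.

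(b) Apply Lemmas 2 and 3 to the complex irreducible factors of $p$, with repetition. Take the direct sum of the resulting matrices and group the coordinates by player. This gives a complex diagonalizable $T$ with $\det(Z+T)=p$. Its eigenvalues are positive by A1. As a real operator on $\mathbb R^{2d_1}\oplus\mathbb R^{2d_2}$, it is still diagonalizable with positive eigenvalues. For real $x,y$, the real determinant of $Z+T$ is $|p|^2=p^2$. Now use (1).

(c) By F1, the real irreducible factors remain irreducible over $\mathbb C$. Apply Lemma 3 over $\mathbb R$, take the direct sum, and use (1). If $p(t,t)$ has simple roots, each real factor has a real zero on the diagonal with nonzero gradient, and so has infinitely many real zeros. ∎

**Remark 4.** Some extra hypothesis is needed in (c). With $\Pi=(y+1)(y+2)(y+3)$, the polynomial
$$p=\big(\Pi+\tfrac13(x-y)\Pi'\big)^2+(x-y)^2\big(3(y+2)^2+1\big)$$
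is admissible of bidegree $(2,4)$. Suppose $p=\det(Z+T)$ with $T$ real and diagonalizable. Let $R_j$ be the leading $2\times2$ block of the spectral projector of $T$ for the eigenvalue $j\in\{1,2,3\}$. Then $\sum_jR_j=I$ and
$$p=\Pi^2\det\Big(I+(x-y)\sum_j\frac{R_j}{y+j}\Big).$$
The traceless parts $R_j^0$ sum to zero, and comparing coefficients gives
$$\det\sum_j\frac{R_j^0}{y+j}=\frac{3(y+2)^2+1}{\Pi^2}.$$
The double poles give $\det R_1^0=\det R_2^0=\det(R_1^0+R_2^0)=1$. So the determinant is positive definite on a plane of real traceless $2\times2$ matrices. This contradicts its signature $(1,2)$ on that space.

### 7.3 Proof of Proposition 3: Upper Bounds

An *edge root* of $q$ is a zero of its homogenization restricted to one of the four closed edges of $\mathcal S$. We count edge roots with multiplicity, and count a corner on both of its edges.

**Lemma 4.** A nonconstant real admissible polynomial $q$ of bidegree $(e_1,e_2)$ has at most $2(e_1+e_2-1)$ edge roots.

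*Proof.* By A1, all coefficients of $q(t,t)$ are positive. Thus $q(0,0)>0$ and $q_x(0,0)+q_y(0,0)>0$.

Suppose the edge $y=0$ carries $e_1$ roots $x_j\in(0,\infty]$. Then $q(x,0)=q(0,0)\prod_j(1-x/x_j)$, so $q_x(0,0)\le0$. Likewise, $e_2$ roots on the edge $x=0$ would give $q_y(0,0)\le0$. These two edges therefore carry at most $e_1+e_2-1$ roots. For the other two edges, apply the same argument to $x^{e_1}y^{e_2}q(1/x,1/y)$. ∎

**Islands.** Let $q$ be a real irreducible factor of $p$, of bidegree $(e_1,e_2)$. If $e_1e_2=0$, its curve misses $\mathcal S$. Otherwise the real locus of $C_q$ has at most $(e_1-1)(e_2-1)+1$ components:

- If $q$ is irreducible over $\mathbb C$, each component contains a singular point or the image of a real circle of the normalization. Apply F2 and F3.
- If not, then $e_1,e_2\ge2$, and F1 gives at most $e_1e_2/2\le(e_1-1)(e_2-1)+1$ real points.

By Lemma 2, one component contains a point $(a,a)$ with $a<0$. Hence at most $(e_1-1)(e_2-1)$ components lie in the open square. Every island contains such a component for some factor. Summing over the factors gives at most $(d_1-1)(d_2-1)$ islands.

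**Components.** Each component of $\mathcal B$ that meets the boundary accounts for at least two edge roots. Otherwise it meets the boundary once, transversally and away from the corners. By F4 it is then a finite graph with exactly one vertex of odd degree, which is impossible. Lemma 4 now gives at most $d_1+d_2-1$ such components. Adding the islands gives at most $d_1d_2$.

**Regions.** Factors with finitely many real zeros do not affect the number of regions. Let $q_1,\dots,q_c$ be the other distinct real irreducible factors of $p$. We may assume $c\ge1$. By F1 they are irreducible over $\mathbb C$. Let $C$ be the union of their curves, of bidegree $(e_1,e_2)$ with $e_i\le d_i$. Let $\Sigma_i$ be the normalization of $C_{q_i}$, of genus $g_i$.

The real points of $\Sigma_i$ over the open square form $o_i$ circles and $a_i$ open arcs. We bound both numbers.

Each end of an arc tends to a point $P$ over an edge $\ell=0$, where $\ell\in\{x,1/x,y,1/y\}$. At most two ends tend to $P$. If two do, then $\ell$ has a local minimum at $P$, so $\operatorname{ord}_P\ell\ge2$. The multiplicity of an edge root of $q_i$ is the sum of $\operatorname{ord}_P\ell$ over the points $P$ above it. Lemmas 2 and 4 therefore give
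$$\sum_ia_i\le e_1+e_2-c. \tag{4}$$

Next, $C_{q_i}$ has a real diagonal point outside $\mathcal S$. If $C_{q_i}$ is smooth there, one real circle of $\Sigma_i$ is not counted in $o_i$, so $o_i\le g_i$ by F3. Otherwise the $\delta$-invariant of $C_{q_i}$ at that point is at least one, while $o_i\le g_i+1$. By the last statement of F2,
$$\sum_io_i\le\sum_ig_i+\sum_{P\notin\mathcal S}\delta_P(C). \tag{5}$$

Now collapse $\partial\mathcal S$ to a point $*$, so that the square becomes a sphere. The image of $(C\cap\mathcal S)\cup\partial\mathcal S$ is a finite graph $\Gamma$. By Euler's formula, the number of regions is $1+b_1(\Gamma)$, where $b_1$ is the first Betti number.

Apart from isolated points, $\Gamma$ is built as follows. Take the disjoint circles, attach both ends of every arc to $*$, and identify the preimages of each singular point $P$ in the open square. The last step raises $b_1$ by at most $\delta_P(C)$ at each $P$. By (4), (5) and F2,
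$$b_1(\Gamma)\le\sum_i(o_i+a_i)+\sum_{P\in\mathcal S}\delta_P(C)\le\big[(e_1-1)(e_2-1)+c-1\big]+\big[e_1+e_2-c\big]=e_1e_2 .$$
So there are at most $d_1d_2+1$ regions. ∎

### 7.4 Proof of Proposition 3: Sharpness

Admissibility is symmetric in $x,y$, so we may assume $m=d_1\le n=d_2$. We use a version of Harnack's construction in auxiliary coordinates $X,Y$. Put $w=X-Y$, let $\tau>0$ be small, and set $h=\tau^{2m}$.

**The polynomial.** Let $I_j=[2j+1,2j+2]$ for $0\le j<m$, and let $I_m=(-h,h)$. For $0\le j\le m$, define
$$\Pi_j(X,Y)=\pm\prod_{l=1}^{j}(X-a_{jl})\prod_{l=1}^{n-m+j}(Y-b_{jl}),\qquad\pi_j(t)=\Pi_j(t,t).$$
Here the $n-m+2j$ numbers $a_{jl},b_{jl}$ are distinct points of $I_j$, independent of $\tau$ when $j<m$. Choose the signs recursively so that
$$\pi_{j-1}\pi_{j+1}>0\quad\text{on }I_j,\qquad1\le j\le m-1. \tag{6}$$
The signs do not depend on $\tau$, and $\Pi_m\to\pm X^mY^n$ as $\tau\to0$. Put
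$$\Psi(X,Y)=\sum_{j=0}^m\tau^{j^2}w^{m-j}\,\Pi_j(X,Y).$$
This has bidegree at most $(m,n)$, and $\Psi(t,t)=\tau^{m^2}\pi_m(t)$.

The Möbius map $\mu(x)=h(x+1)/(x-1)$ sends the negative reals onto $(-h,h)$. Therefore
$$p(x,y)=(x-1)^m(y-1)^n\,\Psi(\mu(x),\mu(y))\big/\Psi(h,h)$$
is admissible of bidegree $(m,n)$, and $p(t,t)$ has $m+n$ simple roots. The square $\mathcal S$ corresponds to $\{|X|\ge h,\ |Y|\ge h\}$, including points at infinity.

Write $W_j=\tau^{j^2}|w|^{m-j}$ for the size of the factor multiplying $\Pi_j$. If $|w|=\tau^v$, then
$$W_{k+1}/W_k=\tau^{2k+1-v}. \tag{7}$$

**Islands.** Fix $1\le j\le m-1$ and consecutive roots $a<b$ of $\pi_j$. Choose $\sigma=\pm1$ so that $\sigma\pi_{j-1}\pi_j<0$ on $(a,b)$. Consider the box
$$a\le Y\le b,\qquad w=\sigma\tau^v,\qquad|v-2j|\le\tfrac32 .$$
For small $\tau$ it lies in the open square. On the box, $\Pi_{j-1}$ and $\Pi_{j+1}$ are bounded away from zero. By (6), terms $j-1$ and $j+1$ of $\Psi$ have the same sign. By (7), the terms with $k\le j-2$ are $o(W_{j-1})$, and those with $k\ge j+2$ are $o(W_{j+1})$.

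On the boundary of the box, term $j$ is also negligible:

- At $v=2j-\frac32$, we have $W_j=\tau^{1/2}W_{j-1}$.
- At $v=2j+\frac32$, we have $W_j=\tau^{1/2}W_{j+1}$.
- At $Y=a$ or $Y=b$, we have $\Pi_j=O(|w|)$ and $|w|W_j=\tau^{2j-1}W_{j-1}$.

So $\Psi$ has the sign of $w^{m-j+1}\pi_{j-1}$ on the whole boundary of the box. At $Y=(a+b)/2$, $v=2j$, term $j$ dominates, and it has the opposite sign. The box therefore contains an island.

The boxes have disjoint interiors, and their number is
$$\sum_{j=1}^{m-1}(n-m+2j-1)=(m-1)(n-1).$$

**Edge roots.** The edges lie on the lines $X=\pm h$ and $Y=\pm h$. Each edge consists of two half-lines joined at infinity. On every half-line, and for $0\le j\le m-1$, mark the point where the free coordinate has absolute value $\tau^{2j+1/2}$. Since $h=o(\tau^{2j+1/2})$, formula (7) shows that term $j$ dominates at mark $j$. There $\Psi$ has the sign of $w^{m-j}\pi_j(0)$. We obtain three families of sign changes.

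1. The two half-lines of an edge have opposite signs of $w$. So for each $j\le m-2$, one of them has a sign change between marks $j$ and $j+1$. This gives $4(m-1)$ roots.
2. The two half-lines leaving the corner $(h,h)$ have opposite signs of $w$, hence opposite signs of $\Psi$ at mark $m-1$. Since $\Psi(h,h)\ne0$, one of them has a sign change between the corner and that mark. The same holds at $(-h,-h)$. This gives $2$ roots.
3. On $X=\pm h$, the polynomial $\Psi$ tends to $(-Y)^m\pi_0(Y)$. It changes sign near each root of $\pi_0$. This gives $2(n-m)$ roots.

These roots are distinct, and there are $2(m+n-1)$ of them.

**Smoothing.** By Sard's theorem, the smooth function $p/\big((1+x)^m(1+y)^n\big)$ on $\mathcal S$ has regular values $\gamma$ arbitrarily close to zero. Replace $p$ by
$$\big(p-\gamma(1+x)^m(1+y)^n\big)\big/(1-\gamma).$$
For small $\gamma$ this preserves the simple negative roots on the diagonal and all the strict sign conditions above. By Lemma 4, the edge roots we found are simple and there are no others.

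Proposition 2(c) now gives a game of dimensions $(m,n)$ whose blow-up set is smooth and transverse to the boundary. It consists of $m+n-1$ arcs and, by the island bound, exactly $(m-1)(n-1)$ circles. These $mn$ disjoint curves cut the square into $mn+1$ regions. By transversality, the counts persist under small changes of $M_1,M_2$. ∎

### 7.5 Proof of Proposition 6

We identify $\mathcal W$ with the compact square $[0,\tan\bar\theta]^2$ in the coordinates $(t_1,t_2)$.

**Lemma 5.** The functions $1/(1+ab+at_1+bt_2)$, with $a,b>0$, span a dense subspace of $C^1(\mathcal W)$.

*Proof.* Let $\varphi_\alpha=1/(1+\alpha_1t_1+\alpha_2t_2)$. If $\alpha_1,\alpha_2>0$ and $4\alpha_1\alpha_2<1$, the equation $\omega=1+\omega^2\alpha_1\alpha_2$ has a positive solution. Taking $(a,b)=\omega\alpha$ shows that $\varphi_\alpha$ lies in the span.

Let $\nu$ be a continuous functional that annihilates the span. Near $\alpha=0$, the power series of $\varphi_\alpha$ in $\alpha$ converges in $C^1(\mathcal W)$. So $\nu(\varphi_\alpha)$ is analytic there and vanishes on an open subset, and all its Taylor coefficients vanish. These coefficients are nonzero multiples of $\nu(t_1^it_2^j)$. Polynomials are dense in $C^1(\mathcal W)$, so $\nu=0$. The Hahn–Banach theorem completes the proof. ∎

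Take $f$ from Lemma 1. The function $(f-1)/(1-t_1t_2)$ is smooth. By Lemma 5, there are $a_k,b_k>0$ and $\lambda_k\in\mathbb R$ such that
$$f_*=1+(1-t_1t_2)\sum_{k=1}^N\frac{\lambda_k}{\Delta_k},\qquad\Delta_k=1+a_kb_k+a_kt_1+b_kt_2,$$
is as close to $f$ in $C^1$ as we wish.

**The game.** Write $z_k=(\xi_k,\eta_k)$, with $z_0=0$. The dynamics are
$$\xi_1=u_{10},\quad\eta_1=u_{20},\qquad\xi_{k+1}=\xi_k,\quad\eta_{k+1}=u_{1k}+u_{2k}\quad(1\le k\le N).$$
For parameters $L,\rho>0$, put $g_k=L+\lambda_k/(b_kL)$ and
$$2J_1=(\xi_1-1)^2+\eta_1^2+\sum_{k=1}^Nb_k(\eta_{k+1}-g_k\xi_{k+1})^2+\rho\Big[u_{10}^2+\sum_{k=1}^N\Big(\xi_{k+1}^2+\frac{u_{1k}^2}{a_k}\Big)\Big],$$
$$2J_2=\eta_1^2+\sum_{k=1}^N(\eta_{k+1}-L\xi_{k+1})^2+\rho\Big[\xi_1^2+u_{20}^2+\sum_{k=1}^N\big(\xi_{k+1}^2+u_{2k}^2\big)\Big].$$
All state and control weights are positive definite. The trajectory together with either player's controls determines the other player's controls, so $M_1,M_2\succ0$.

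**The equilibrium.** Write $\xi=u_{10}$. The first order condition for $u_{20}$ is $(1+\rho+t_2)u_{20}=0$. For $k\ge1$, with $\eta=\eta_{k+1}$, the conditions for $u_{1k}$ and $u_{2k}$ are
$$\rho u_{1k}/a_k+b_k(\eta-g_k\xi)+t_1(\eta-L\xi)=0,$$
$$\rho u_{2k}+(\eta-L\xi)+t_2b_k(\eta-g_k\xi)=0.$$
Adding $a_k$ times the first equation to the second gives
$$\eta=\kappa_k\xi,\qquad\kappa_k=\frac{b_k(a_k+t_2)g_k+(1+a_kt_1)L}{\rho+\Delta_k}.$$
Since $\rho>0$, the two equations have a unique solution $(u_{1k},u_{2k})$ for each $\xi$. The remaining condition, for $u_{10}$, becomes $S\xi=1$, where
$$S=1+\rho(N+1)(1+t_1)+\sum_{k=1}^N\big[b_kg_k(g_k-\kappa_k)+t_1L(L-\kappa_k)\big].$$
Thus $\mathcal B\cap\mathcal W=\{S=0\}$. There is no equilibrium on this set, and elsewhere $u_{10}=1/S$.

**The limit.** As $\rho\to0$ with $L$ fixed, $S$ converges in $C^1(\mathcal W)$ to its value at $\rho=0$. At $\rho=0$,
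$$g_k-\kappa_k=\frac{(1+a_kt_1)(g_k-L)}{\Delta_k},\qquad L-\kappa_k=-\frac{b_k(a_k+t_2)(g_k-L)}{\Delta_k}.$$
Substituting $g_k-L=\lambda_k/(b_kL)$ gives
$$S\big|_{\rho=0}=f_*+\frac1{L^2}\sum_{k=1}^N\frac{\lambda_k^2(1+a_kt_1)}{b_k\Delta_k}.$$
Choose $L$ large and then $\rho>0$ small. Then $S$ is $C^1$-close to $f$, and by Lemma 1 its zero set is an $\varepsilon$-copy of $\mathcal C$. ∎
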